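# Separating Direct Association from Shared Latent Mechanisms in the Multivariate Multinomial Logit Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Multivariate multinomial logit models describe comorbidity through pairwise association parameters. An unobserved mechanism shared by several conditions also produces association, and without covariates the two explanations cannot be told apart. We add latent main effects to the model, independent of the covariates but with a completely unrestricted joint distribution, and ask when the direct association can be recovered. For any number of binary outcomes, three continuous covariates with generic main effects and no effect on the associations identify every association parameter. No covariate has to be specific to an outcome, and the covariates may be bounded. Two covariates are not enough: for three outcomes and almost every value of the parameters, we construct a continuum of observationally equivalent models. For outcomes with $J_k$ categories, $\max\{3,\max_{k\ne\ell}(J_k+J_\ell-2)\}$ covariates suffice. Finally, when there are as many Gaussian covariates as main effects, we construct estimating equations that eliminate the latent distribution exactly, using one observation per subject. If the association graph is connected, the resulting estimator is $\sqrt n$-consistent and asymptotically normal under every latent distribution.

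## 1 Introduction

Patients who have one disorder often have others, and there are two standard explanations. The disorders may act on one another directly (Cramer et al., 2010), or they may share unobserved causes. The distinction matters for treatment, because under the first explanation relieving one condition may relieve another.

Kim et al. (2026) analyze pain, depression and somatic symptoms after trauma with a multivariate multinomial logit model. It extends the binary models of Russell and Petersen (2000) and Cheng et al. (2014), and has covariate-dependent main effects and pairwise associations. Their motivation is to separate the mechanisms and risk factors that disorders share, and they name the mixed logit model as an alternative description of the dependence. Their model has no latent term, however, so its association parameters absorb both kinds of dependence. In psychometrics this ambiguity is known as the equivalence of network and latent variable models (Marsman et al., 2018; Kistermann et al., 2026).

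Econometrics meets the same problem in separating complementarity between goods from correlated tastes (Gentzkow, 2007). The closest identification result is that of Fox and Lazzati (2017). Related results are given by Allen and Rehbeck (2019, 2022), Dunker et al. (2022), Kashaev (2018) and Wang (2023). This literature allows more general errors than we do. Its point identification arguments use a regressor, such as a price, that moves each outcome separately. Medical risk factors are rarely of this kind, and there may be far fewer of them than outcomes.

Less is known about estimation. Ouyang and Yang (2023) estimate the index coefficients of a bundle model at the rate $\sqrt n$, but not the size of the interaction. Khan and Nekipelov (2018) show that the interaction parameter has zero Fisher information in related binary systems with nonparametric errors. Latent effects can be removed from logit models by functional differencing (Bonhomme, 2012; Dano et al., 2026), but this uses repeated observations on each subject.

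We study the model that contains both explanations and obtain three results.

1. A number of covariates that does not depend on the number of outcomes identifies all direct associations, whatever the latent distribution. For binary outcomes this number is three.
2. Three cannot be lowered to two.
3. With enough Gaussian covariates, the associations can be estimated at the parametric rate from a cross-section, without estimating or restricting the latent distribution.

The proofs borrow several ideas. We take limits in the covariates, as in Chamberlain (1986) and Tamer (2003), and we use the symmetry of cross-derivatives, as in Allen and Rehbeck (2019). Our estimating equations are a cross-sectional form of functional differencing. The contour argument behind them is related to the continuation of Mellin transforms by Nilsson and Passare (2013).

Section 2 defines the model. Section 3 gives the identification results, the estimator and its asymptotic properties, and Section 4 concludes. The proofs are in the Appendix.

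## 2 Model

### 2.1 Multivariate Binary Model

We begin with two outcomes taking values $a,b\in\{0,1\}$. For $h\in\mathbb R^2$, let

$$
\pi^\tau_{ab}(h)=\frac{\exp(ah_1+bh_2+\tau ab)}{1+e^{h_1}+e^{h_2}+e^{h_1+h_2+\tau}}. \tag{1}
$$

A subject with covariates $x$ and latent effects $(U_1,U_2)$ has $h_k=x^T\beta_k+U_k$. The parameter $\tau$ is the log odds ratio among subjects with the same covariates and the same latent state, and we call it the direct association. The observed odds ratio mixes $\tau$ with the dependence between $U_1$ and $U_2$.

### 2.2 Multivariate Multinomial Model

Now let $Y_k\in\{1,\dots,J_k\}$ for $k=1,\dots,K$, where $K\ge2$ and $J_k\ge2$. Put $D=\sum_k(J_k-1)$. Every parameter involving the reference category 1 is set to zero. For $h=(h_{kj})_{j\ge2}\in\mathbb R^D$, define

$$
\pi_y(h;\psi)=\frac1{Z(h;\psi)}\exp\Big\{\sum_k h_{k,y_k}+\sum_{k<\ell}\psi_{k\ell,y_ky_\ell}\Big\},
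$$

where $Z$ is the normalizing constant. Let $B$ be the $D\times p$ matrix with rows $\beta_{k,j}^T$. Write $\psi+x^T\delta$ for the array with entries $\psi_{k\ell,jr}+x^T\delta_{k\ell,jr}$. Our model is

$$
P_y(x):=P(Y=y\mid X=x)=\int\pi_y(Bx+u;\ \psi+x^T\delta)\,dG(u). \tag{2}
$$

Here $G$ is an arbitrary distribution on $\mathbb R^D$, the law of a latent vector $U$ that is independent of $X$. The intercepts are included in $U$. A point mass $G$ gives the model of Kim et al. (2026). Taking $\psi=0$ and $\delta=0$ gives a mixed logit model with no direct association.

Two structures $(B,\psi,\delta,G)$ and $(B',\psi',\delta',G')$ are *equivalent* if their probabilities (2) agree on a set of $x$ of positive Lebesgue measure. They then agree on all of $\mathbb R^p$. Indeed, if $x$ has a sufficiently small imaginary part, all exponents in (2) have imaginary parts at most $\pi/3$ in absolute value, whatever $u$ is. The integrand is then holomorphic and bounded by 2, so $P_y$ is real analytic.

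Without covariates nothing can be learned about $\psi$. For every $\psi$, the distributions $\pi(u;\psi)$ approach each point mass as $u$ varies, so their mixtures include every strictly positive distribution of $Y$.

## 3 Methods

### 3.1 Identification

Let $N=\{x: x^T\delta_{k\ell,jr}=0\text{ for all }k,\ell,j,r\}$ be the space of covariate directions that do not modify the associations. We regard the slopes as linear forms on $N$ and impose a general position condition.

**(C1)** (i) For $k\ne\ell$, the forms $\beta_{k,2},\dots,\beta_{k,J_k},\beta_{\ell,2},\dots,\beta_{\ell,J_\ell}$ are linearly independent on $N$. (ii) For distinct $k,\ell,m$, all $j,r\ge2$ and all $i\ne i'$, the form $\beta_{m,i}-\beta_{m,i'}$ is not in the span of $\beta_{k,j}$ and $\beta_{\ell,r}$ on $N$.

Condition (C1) holds for almost every $B$ as soon as

$$
\dim N\ \ge\ \max\Big\{3,\ \max_{k\ne\ell}(J_k+J_\ell-2)\Big\}.
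$$

For binary outcomes the right side is 3, whatever $K$ is. For the outcomes analyzed by Kim et al. (2026), which have 4, 2 and 2 categories, it is 4.

**Theorem 1.** *Let $(B,\psi,\delta,G)$ satisfy (C1). Every equivalent structure $(B',\psi',\delta',G')$ has*

$$
\psi'=\psi,\qquad \delta'=\delta .
$$

*Moreover, $\beta'_{k,j}=c_k\beta_{k,j}$ for constants $c_k>0$, and $c_k=1$ unless all association parameters involving outcome $k$ vanish.*

The theorem assumes nothing about $G$, $G'$ or the competing parameters. In particular, $N$ need not be known, and no scale normalization is needed for the associations.

The theorem can also be applied within levels of further covariates. Those covariates may be discrete and may depend on $U$ arbitrarily, provided the covariates used in (C1) are continuous and independent of $U$ within each level.

Identification gives consistency by the argument of Kiefer and Wolfowitz (1956). Suppose that $X$ is bounded and has a density. Maximize the likelihood over a compact set of $(B,\psi,\delta)$ and a weakly compact set of $G$, containing the true values. The log-likelihood is continuous on a compact space, so it obeys a uniform law of large numbers. Every limit point of the maximizers is therefore equivalent to the truth, and under (C1) the estimators of $\psi$ and $\delta$ are consistent.

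The next result shows that the number three is sharp.

**Theorem 2.** *Consider three binary outcomes, $p=2$ and $\delta=0$. Let the slopes $\beta_1,\beta_2,\beta_3$ be pairwise linearly independent, and let $v\ne0$ satisfy $\sum_kv_k\beta_k=0$. For almost every $\psi\in\mathbb R^3$ there are a distribution $G$ and an $\epsilon>0$ with the following property. For every $|t|<\epsilon$ there is a distribution $G_t$ such that $(B,\psi,0,G)$ and $(B,\psi^t,0,G_t)$ are equivalent, where*

$$
\psi^t_{k\ell}=\psi_{k\ell}+t\,\mathrm{sgn}(v_kv_\ell).
$$

*The distributions can be chosen to have bounded densities and any prescribed finite number of moments.*

Thus none of the three associations is even locally identified, although the slopes are known and the covariates range over the whole plane. Adding independent outcomes gives examples for every $K\ge3$. Restricting $x$ to a line gives examples with one covariate.

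### 3.2 Estimating Equations

We now construct functions of $(Y,X)$ whose mean is zero under every $G$. For $j\ge2$, let $e_{kj}$ be the coordinate vectors of $\mathbb R^D$, and put $e_{k1}=-\sum_{j\ge2}e_{kj}$. Moving $h$ along $e_{kj}$ raises category $j$ relative to the other categories of outcome $k$. Let $\partial_{kj}$ be the derivative in that direction, and set

$$
\mathcal D=\prod_{k=1}^K\prod_{j=1}^{J_k}\partial_{kj}.
$$

For $\nu>0$, let $\varphi(z)=\exp(-z^Tz/\nu)$ on $\mathbb C^D$. Average this Gaussian kernel over imaginary shifts, and define

$$
W(h)=\int_{[-\pi,\pi]^{D+K}}\varphi\Big(h+\mathrm i\sum_{k,j}t_{kj}e_{kj}\Big)dt,
\qquad
M_y(\cdot\,;\psi)=(\mathcal D^2W)*\pi_y(\cdot\,;\psi).
$$

Both functions are real on $\mathbb R^D$.

**Proposition 1.** *(i) $M_y*\pi_{y'}=M_{y'}*\pi_y$ for all $y,y'$. (ii) The function $M_y$ and each of its derivatives in $(h,\psi)$ are $O(e^{-|h|^2/(2\nu)})$, locally uniformly in $\psi$.*

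Part (i) eliminates the latent effects, because it holds at every translate of $h$. The kernel $W$ is chosen to obtain part (ii). An ordinary smoothing kernel would give only exponential tails, and we are about to divide by a Gaussian density.

Let $f_X(\cdot\,;\mu,\Sigma)$ be the normal density, $\theta=(B,\psi,\mu,\Sigma)$ and $\mathbf 1=(1,\dots,1)$. For $c$ in the unit ball of $\mathbb R^D$, define

$$
m_{y,c}(Y,X;\theta)=\frac{I(Y=y)\,M_{\mathbf 1}(c-BX;\psi)-I(Y=\mathbf 1)\,M_y(c-BX;\psi)}{f_X(X;\mu,\Sigma)}. \tag{3}
$$

Let $m(Y,X;\theta)$ collect these functions together with $X-\mu$ and $(X-\mu)(X-\mu)^T-\Sigma$. We view $m$ as an element of a Hilbert space, with the $L^2$ norm in $c$ and the Euclidean norm in the remaining indices. Given $n$ independent subjects, the estimator is

$$
\hat\theta=\arg\min_{\theta\in\Theta}\Big\|\frac1n\sum_{i=1}^nm(Y_i,X_i;\theta)\Big\|^2 .
$$

### 3.3 Asymptotic Properties

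We use two conditions, with $K$ and the $J_k$ fixed.

**(C2)** $\delta=0$, $p=D$ and $X\sim N(\mu,\Sigma)$. The true value $\theta_0$ is interior to a compact set $\Theta$ on which $B$ is nonsingular and $\Sigma$ is positive definite.

**(C3)** The graph that joins $k$ and $\ell$ when some true $\psi_{k\ell,jr}$ is nonzero is connected.

**Theorem 3.** *Assume (C2) and (C3), and let $\nu$ be smaller than a constant depending only on $\Theta$. For every distribution $G$, the derivative $\Gamma$ of $\theta\mapsto E\,m(Y,X;\theta)$ at $\theta_0$ is injective, and*

$$
\sqrt n(\hat\theta-\theta_0)\ \xrightarrow{d}\ N\Big(0,\ (\Gamma^*\Gamma)^{-1}\,\mathrm{var}\{\Gamma^*m(Y,X;\theta_0)\}\,(\Gamma^*\Gamma)^{-1}\Big).
$$

The estimator does not involve $G$ and has no tuning parameter that changes with $n$. The distribution $G$ may be discrete or singular, and need not have any moments.

The case $p>D$ with $B$ of rank $D$ reduces to (C2) for the purpose of estimating $\psi$. Keep $D$ generic linear combinations of $X$. The residual from regressing $X$ on them is independent of them, so its contribution can be absorbed into $U$.

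## 4 Conclusion

Ordinary risk factors can separate direct association from arbitrary shared latent effects in the multivariate multinomial logit model. For binary outcomes, three generic covariates suffice for any number of outcomes, and two do not suffice once there are three outcomes. With a full set of Gaussian covariates, the separation can be made at the parametric rate.

The results have limits. They rely on the logit kernel and on independence between the latent effects and the identifying covariates. With bounded covariates, Theorem 1 uses analytic continuation and gives no rate of convergence. We have proved that the number of covariates is sharp only for binary outcomes, and we do not know whether fewer than $D$ covariates ever permit $\sqrt n$ estimation at generic parameters. The functions (3) oscillate, so the variance in Theorem 3 may be large. Finding efficient versions of them is a natural next step.

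## References

Allen, R. and Rehbeck, J. (2019). Identification with additively separable heterogeneity. *Econometrica*, 87, 1021–1054.

Allen, R. and Rehbeck, J. (2022). Latent complementarity in bundles models. *Journal of Econometrics*, 228, 322–341.

Bonhomme, S. (2012). Functional differencing. *Econometrica*, 80, 1337–1385.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *Journal of Econometrics*, 32, 189–218.

Cheng, J., Levina, E., Wang, P., and Zhu, J. (2014). A sparse Ising model with covariates. *Biometrics*, 70, 943–953.

Cramer, A. O. J., Waldorp, L. J., van der Maas, H. L. J., and Borsboom, D. (2010). Comorbidity: a network perspective. *Behavioral and Brain Sciences*, 33, 137–150.

Dano, K., Honoré, B. E., and Weidner, M. (2026). Dynamic panel multinomial logit models. arXiv:2610.17104.

Dunker, F., Hoderlein, S., and Kaido, H. (2022). Nonparametric identification of random coefficients in endogenous and heterogeneous aggregate demand models. arXiv:2201.06140.

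Fox, J. T. and Lazzati, N. (2017). A note on identification of discrete choice models for bundles and binary games. *Quantitative Economics*, 8, 1021–1036.

Gentzkow, M. (2007). Valuing new goods in a model with complementarity: online newspapers. *American Economic Review*, 97, 713–744.

Kashaev, N. (2018). Identification and estimation of multinomial choice models with latent special covariates. arXiv:1811.05555.

Khan, S. and Nekipelov, D. (2018). Information structure and statistical information in discrete response models. *Quantitative Economics*, 9, 995–1017.

Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Annals of Mathematical Statistics*, 27, 887–906.

Kim, S., Xiao, L., An, X., and Lu, W. (2026). Multivariate multinomial logit model with ANOVA decomposition for correlated categorical outcomes. arXiv:2608.01685.

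Kistermann, K., Marsman, M., Andriamiarana, V. V., and Kelava, A. (2026). Reconciling latent variables and networks: exploring and extending the psychometric-toolbox. arXiv:2603.26116.

Marsman, M., Borsboom, D., Kruis, J., et al. (2018). An introduction to network psychometrics: relating Ising network models to item response theory models. *Multivariate Behavioral Research*, 53, 15–35.

Nilsson, L. and Passare, M. (2013). Mellin transforms of multivariate rational functions. *Journal of Geometric Analysis*, 23, 24–46.

Ouyang, F. and Yang, T. T. (2023). Semiparametric discrete choice models for bundles. arXiv:2306.04135.

Russell, G. J. and Petersen, A. (2000). Analysis of cross category dependence in market basket selection. *Journal of Retailing*, 76, 367–392.

Tamer, E. (2003). Incomplete simultaneous discrete response model with multiple equilibria. *Review of Economic Studies*, 70, 147–165.

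Wang, R. (2023). Testing and identifying substitution and complementarity patterns. arXiv:2304.00678.

## Appendix A. Two Preliminary Lemmas

Throughout, $\hat f(s)=\int e^{\mathrm is^Th}f(h)\,dh$, $\sigma(r)=e^r/(1+e^r)$ and $A=\log Z$. For a binary outcome we write $h_k$ and $\partial_k$ for $h_{k2}$ and $\partial_{k2}$. Define

$$
F_y=\mathcal D\pi_y,\qquad d_y=\Big\{\prod_k\prod_{j\ne y_k}(-\partial_{kj})\Big\}\pi_y .
$$

**Lemma 1.** *Consider a derivative in $(h,\psi)$ of $\pi_y$ of order at least one, or of $A$ of order at least two. It is bounded. If it includes $\partial_{kj}$, or is a derivative of $\pi_y$ with $y_k=j$, then it is $O(\exp\{h_{kj}-\max_ih_{ki}\})$. The bounds are locally uniform in $\psi$, also for $\psi$ with a small imaginary part.*

*In particular, $F_y$, $d_y$ and $\mathcal DA$ decay exponentially in $|h|$. For a binary outcome $k$, any such derivative that includes $\partial_k$ is $O(e^{-|h_k|})$.*

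**Proof.** The derivative is a joint cumulant of order at least two of indicator variables, and $\partial_{kj}$ contributes the indicator $I(Y_k=j)$. Expand the cumulant in moments. Under either hypothesis, each term has a factor bounded by $P(Y_k=j)=O(\exp\{h_{kj}-\max_ih_{ki}\})$. A small imaginary part of $\psi$ changes the bound on each moment by at most a factor of 2. For the last statement, use $\partial_{k1}=-\partial_{k2}$. ∎

For the model (1), write $d^\tau_{ab}=(-1)^{a+b}\partial_1\partial_2\pi^\tau_{ab}$. Each of these functions has integral one.

**Lemma 2.** *Near $s=0$ there is a function $\rho_\tau(s)$, analytic in $(\tau,s)$, such that*

$$
1-\hat d^\tau_{10}/\hat d^\tau_{11}=-\mathrm is_1\rho_\tau(s),\qquad
1-\hat d^\tau_{01}/\hat d^\tau_{11}=-\mathrm is_2\rho_\tau(s).
$$

*It satisfies $\rho_\tau(0)=\tau$ and, for $\tau\ne0$,*

$$
-\frac{\partial^2\log\rho_\tau}{\partial s_1\partial s_2}(0)=\tau^2\Lambda(\tau),\qquad
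\Lambda(\tau)=\frac1{12}+\int_0^1\frac{r^2\,dr}{1-e^{-\tau r}}. \tag{4}
$$

*On $\mathbb R\setminus\{0\}$, the function $\Lambda$ is injective and $\Lambda'<0$.*

*Consequently, suppose that the two ratios for $\tau$ at $s$ equal those for $\tau'$ at $(\lambda_1s_1,\lambda_2s_2)$ for all small $s$, where $\lambda_1\lambda_2\ne0$. Then $\tau'=\tau$, and $\lambda_1=\lambda_2=1$ if $\tau\neq0$.*

**Proof.** Put $Q=\partial_1\partial_2A$. Since $\partial_1A=\pi_{11}+\pi_{10}$, we have $d_{11}-d_{10}=\partial_1Q$. Likewise $d_{11}-d_{01}=\partial_2Q$. Hence $\rho_\tau=\hat Q/\hat d_{11}$. Since $\partial A/\partial\tau=\pi_{11}$ and $Q=0$ at $\tau=0$,

$$
Q=\int_0^\tau d^t_{11}\,dt .
$$

This gives $\rho_\tau(0)=\tau$. The left side of (4) is the covariance of $(h_1,h_2)$ under the signed density $Q/\tau$, minus the covariance under $d_{11}^\tau$.

Both marginals of $d^\tau_{11}$ are logistic with mean $-\tau$. Write

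$$
\pi_{11}=\sigma\{h_2+L(h_1)\}\,\sigma(h_1+\tau),\qquad L(r)=\log\frac{1+e^{r+\tau}}{1+e^r}.
$$

Integrate first in $h_2$ and then by parts in $h_1$. The covariance under $d_{11}^\tau$ is

$$
\gamma(\tau)=-\int\{\tau-L(r)\}\sigma(r+\tau)\,dr=-\int_0^1\frac{\log\{1+(e^\tau-1)v\}}{v}\,dv,
$$

where $v=1-\sigma(r+\tau)$. Thus $\gamma'(\tau)=-\tau/(1-e^{-\tau})$.

The density $Q/\tau$ is a uniform mixture of the $d^t_{11}$, so its covariance is $\tau^2/12+\tau^{-1}\int_0^\tau\gamma(t)\,dt$. The difference of the two covariances is $\tau^2/12-\tau^{-1}\int_0^\tau t\gamma'(t)\,dt$, which is (4). The integrand in (4) has a negative derivative in $\tau$ and has the sign of $\tau$. This gives the stated properties of $\Lambda$.

For the last claim, the hypothesis says that $\rho_\tau(s)=\lambda_i\rho_{\tau'}(\lambda_1s_1,\lambda_2s_2)$ for $i=1,2$. At $s=0$ we get $\tau=\lambda_1\tau'=\lambda_2\tau'$. If $\tau=0$, then $\tau'=0$. Otherwise $\lambda_1=\lambda_2=\tau/\tau'$, and (4) gives $\Lambda(\tau)=\Lambda(\tau')$. ∎

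## Appendix B. Proof of Theorem 1

Primes refer to the competing structure. Let

$$
\eta(y)=\sum_k\beta_{k,y_k}+\sum_{k<\ell}\delta_{k\ell,y_ky_\ell},\qquad S(x)=\arg\max_yx^T\eta(y).
$$

By dominated convergence, $P_y(z+tx)$ has a limit as $t\to\infty$. The limit is the mixture (2) at $z$ with the kernel conditioned on $y\in S(x)$, so it is positive exactly on $S(x)$. Equivalence therefore implies $S'(x)=S(x)$ for all $x$.

**Step 1: isolating two outcomes.** Fix $k<\ell$ and $j,r\ge2$. Consider the subspace of $N$ on which $x^T\beta_{k,j}=x^T\beta_{\ell,r}=0$. By (C1)(i), it has a nonempty relatively open subset on which all other nonreference categories of $k$ and $\ell$ have negative scores $x^T\beta$. By (C1)(ii), a tie between two categories of any other outcome occurs only on a proper subspace.

We can therefore choose $x_0\in N$ such that $S(x_0)$ consists of four combinations $y^{ab}$, $a,b\in\{0,1\}$. In $y^{ab}$, outcome $k$ equals $j$ if $a=1$ and equals 1 if $a=0$. Outcome $\ell$ equals $r$ or 1 according to $b$, and the other outcomes are fixed.

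**Step 2: the competing slopes.** Write

$$
\eta'(y^{ab})-\eta'(y^{00})=a\xi_1+b\xi_2+ab\,\xi_3 .
$$

For $w\in N$ and small $\epsilon>0$, we have $S'(x_0+\epsilon w)=S(x_0+\epsilon w)$. Hence the functions

$$
w^T(a\xi_1+b\xi_2+ab\,\xi_3)\qquad\text{and}\qquad a\,w^T\beta_{k,j}+b\,w^T\beta_{\ell,r}
$$

have the same maximizers $(a,b)$.

Take $w^T\beta_{k,j}=0$. The resulting ties show that $w^T\xi_1=0$ when $w^T\beta_{\ell,r}<0$, and that $w^T(\xi_1+\xi_3)=0$ when $w^T\beta_{\ell,r}>0$. Thus $\xi_1$ and $\xi_3$ are multiples of $\beta_{k,j}$ on $N$. By symmetry, $\xi_2$ and $\xi_3$ are multiples of $\beta_{\ell,r}$ on $N$. It follows that, on $N$,

$$
\xi_3=0,\qquad \xi_1=\kappa_1\beta_{k,j},\qquad \xi_2=\kappa_2\beta_{\ell,r}.
$$

Choices of $w$ with a unique maximizer show that $\kappa_1,\kappa_2>0$.

**Step 3: the associations.** Fix $z\in\mathbb R^p$, and put $\tau=\psi_{k\ell,jr}+z^T\delta_{k\ell,jr}$. Define $\tau'$ likewise. As $w$ ranges over $N$, the vector $h=(w^T\beta_{k,j},w^T\beta_{\ell,r})$ ranges over $\mathbb R^2$. Letting $t\to\infty$ in $P_{y^{ab}}(z+w+tx_0)$ gives

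$$
E\,\pi^\tau_{ab}(h+V)=E\,\pi^{\tau'}_{ab}(\kappa_1h_1+V_1',\ \kappa_2h_2+V_2')\qquad\text{for all }h,
$$

where the random vectors $V$ and $V'$ do not depend on $h$, $a$ or $b$. Apply $(-1)^{a+b}\partial_1\partial_2$ and take Fourier transforms. Then

$$
\hat d^\tau_{ab}(s)\,\chi(s)=\hat d^{\tau'}_{ab}(s_1/\kappa_1,s_2/\kappa_2)\,\chi'(s)
$$

for two characteristic functions $\chi$ and $\chi'$. These are nonzero near the origin and cancel in ratios. By Lemma 2, $\tau'=\tau$, and $\kappa_1=\kappa_2=1$ if $\tau\ne0$. Since $z$ and the indices were arbitrary, $\psi'=\psi$ and $\delta'=\delta$.

**Step 4: the main effects.** Now $\delta'$ vanishes on $N$, so Step 2 says that $\beta'_{k,j}$ is a positive multiple of $\beta_{k,j}$ on $N$. By (C1)(i), there is a direction in $N$ for which any two given nonreference categories of $k$ tie for the highest score, and this score is positive. Since $S'=S$, the multiple is a constant $c_k$ that does not depend on $j$. By Step 3, $c_k=1$ if some association involving $k$ is nonzero.

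Finally, perturb $x_0$ within $N$ to a point $x_1$ with $S(x_1)=\{y^{00},y^{10}\}$. The limit of $P_{y^{10}}(z+tx_1)$ is a strictly increasing function of $z^T\{\eta(y^{10})-\eta(y^{00})\}$, and also of $z^T\xi_1$. These two vectors are therefore proportional in $\mathbb R^p$, and restriction to $N$ shows that the factor is $c_k$. Their $\delta$ terms are equal, and they vanish if $c_k\ne1$. Hence $\beta'_{k,j}=c_k\beta_{k,j}$. The same argument applies to outcome $\ell$. ∎

## Appendix C. Proof of Theorem 2

Code the outcomes as 0 and 1. All $v_k$ are nonzero. After exchanging the categories of some outcomes, we may assume that all $v_k>0$. Choose $e\in\mathbb R^3$ with $v^Te=1$, and use the coordinates $h=Bx+we$. Then $\partial_k=v_k\partial_w$ plus a linear combination of derivatives in $x$.

Let

$$
\iota(y)=I(y_1=y_2=y_3)=1-\sum_ky_k+\sum_{k<\ell}y_ky_\ell .
$$

Consider the weights $\exp\{h^Ty+\sum_{k<\ell}\psi_{k\ell}y_ky_\ell+t\,\iota(y)\}$. They define the model with associations $\psi^t$, up to a translation of $h$ that can be absorbed into $U$. Let $A_t$ be the logarithm of their sum and $E_t$ the corresponding expectation. Put

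$$
\Psi_t(h)=\big(A_t,\ \partial_wA_t,\ E_tY_1Y_2,\ E_tY_1Y_3,\ E_tY_2Y_3,\ E_tY_1Y_2Y_3\big)\in\mathbb R^6 .
$$

It suffices to find probability densities $g$ and $g_t$ with finite means such that

$$
\int\Psi_t(Bx+u)g_t(u)\,du=\int\Psi_0(Bx+u)g(u)\,du\qquad\text{for all }x. \tag{5}
$$

Indeed, the $x$-gradient of the first component and the second component together determine the mixtures of $E_tY_k=\partial_kA_t$. So (5) matches all moments of $Y$.

We use two decay estimates. First, Lemma 1 gives, for $k\ne\ell$,

$$
|\partial_k\partial_\ell\Psi_t|\le Ce^{-\max(|h_k|,|h_\ell|)},
$$

and $(h_k,h_\ell)$ are affine coordinates on each plane of constant $w$. Second, for bounded $w$,

$$
|\Psi_t-\Psi_0|\le C|t|e^{-c|x|}.
$$

To see this, note that each component of $\partial\Psi_t/\partial t$ is a cumulant involving $\iota(Y)$, and is therefore $O\{P(\iota(Y)=1)\}$. Since $v>0$, the vector $Bx$ has one coordinate above $c|x|$ and another below $-c|x|$. So this probability is exponentially small.

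**Step 1: a spanning property.** We claim that, for almost every $\psi$, the vectors

$$
I_{k\ell}(w)=\int_{\mathbb R^2}\partial_k\partial_\ell\Psi_0(Bx+we)\,dx,\qquad k<\ell,\quad w\in\mathbb R,
$$

span $\mathbb R^6$. They are analytic in $\psi$ by Lemma 1, so it is enough to prove this for one $\psi$. Take all $\psi_{k\ell}$ equal to some $\tau\ne0$. After translating $h$, the weights are proportional to $\exp\{h^Ty+\tau\iota(y)\}$. We drop the subscript $t=0$.

Suppose that $\lambda=(\lambda_0,\lambda_1,\lambda_{12},\lambda_{13},\lambda_{23},\lambda_*)$ is orthogonal to every $I_{k\ell}(w)$. Use $(h_1,h_2)$ as coordinates in $I_{12}(w)$. As $w\to+\infty$ the third outcome is frozen at 1, and as $w\to-\infty$ it is frozen at 0. By dominated convergence and the two-outcome integrals in Appendix A, the respective limits are the same positive multiple of

$$
(\tau,0,1,0,0,1)\qquad\text{and}\qquad(\tau,0,1,0,0,0).
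$$

The other pairs are symmetric. Hence $\lambda_*=0$ and $\lambda_{k\ell}=-\tau\lambda_0$ for all $k<\ell$.

We now simplify $\lambda^T\Psi$ using $\sum_{k<\ell}EY_kY_\ell=E\iota(Y)-1+\sum_k\partial_kA$. Additive functions of $h$ and derivatives in $x$ contribute nothing to $I_{k\ell}$. Put

$$
q(h)=\prod_k\sigma(h_k)+\prod_k\sigma(-h_k),
$$

$$
\phi_1(q)=\log\{1+(e^\tau-1)q\},\qquad
\phi_2(q)=\phi_1(q)-\frac{\tau e^\tau q}{1+(e^\tau-1)q}.
$$

Up to an additive function of $h$, we have $A=\phi_1(q)$ and $A-\tau E\iota(Y)=\phi_2(q)$. Let $\Phi_i(w)=\int\phi_i\{q(Bx+we)\}\,dx$. The orthogonality condition becomes

$$
\lambda_0\Phi_2''(w)+\tilde\lambda_1\Phi_1'''(w)=0,\qquad \tilde\lambda_1=\lambda_1-\tau\lambda_0\sum_kv_k .
$$

Since $q(-h)=q(h)$, both $\Phi_i$ are even, so the two terms vanish separately. It remains to show that neither $\Phi_i$ is an even polynomial of degree at most two.

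For any Lipschitz function $\phi$ on $[0,1]$ with $\phi(0)=0$, as $w\to\infty$,

$$
\int\phi\{q(Bx+we)\}\,dx=c_0\phi(1)w^2+c_1w\int_{\mathbb R}\big[\phi\{\sigma(r)\}-\phi(1)I(r>0)\big]dr+o(w), \tag{6}
$$

where $c_0,c_1>0$ do not depend on $\phi$.

To prove (6), note that $T_w=\{x:Bx+we>0\}=wT_1$ is a triangle, of area $c_0w^2$. The second product in $q$ contributes $o(1)$, because $\max_kh_k\ge c(w+|x|)$. After this product is removed, the integrand differs from $\phi(1)I(x\in T_w)$ by $O(e^{-c\,\mathrm{dist}(x,\partial T_w)})$. Points within $\sqrt w$ of a corner contribute $O(\sqrt w)$ to the integral of this difference. Elsewhere, within $w^{1/4}$ of the side $h_k=0$, the first product equals $\sigma(h_k)+O(e^{-c\sqrt w})$. The remaining points contribute $o(1)$. Integrating across the three sides gives (6), where $c_1$ is the sum over $k$ of the length of the $k$th side of $T_1$ divided by $|\beta_k|$.

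We have $\int\{\sigma(r+t)-I(r>0)\}dr=t$, and

$$
\phi_1\{\sigma(r)\}=\int_0^\tau\sigma(r+t)\,dt,\qquad
\phi_2\{\sigma(r)\}=\phi_1\{\sigma(r)\}-\tau\sigma(r+\tau).
$$

The last integral in (6) is therefore $\tau^2/2$ for $\phi_1$ and $-\tau^2/2$ for $\phi_2$. Both expansions have a nonzero linear term, which an even polynomial cannot have. Thus $\lambda=0$, and the claim follows.

**Step 2: construction of the latent distributions.** Fix $\psi$ with the spanning property, and choose a basis $I_{k_i\ell_i}(w_i)$, $i=1,\dots,6$. Let $\gamma_i$ be a smooth density supported in a small interval around $w_i$. Let $\gamma$ be a smooth compactly supported density that is positive on the supports of all the $\gamma_i$. Define the $\mathbb R^6$-valued functions

$$
H_i^t(x)=\int\gamma_i(w)\,\partial_{k_i}\partial_{\ell_i}\Psi_t(Bx+we)\,dw,\qquad
R^t(x)=\int\gamma(w)(\Psi_0-\Psi_t)(Bx+we)\,dw .
$$

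All of them decay exponentially. If the intervals are small enough, the matrix $\hat H^t(\omega)$ with columns $\hat H_i^t(\omega)$ is invertible at $t=0$, $\omega=0$. By continuity it is invertible for $|t|,|\omega|\le\epsilon_0$, for some $\epsilon_0>0$.

Let $\zeta$ be a smooth even cutoff supported in $|\omega|<\epsilon_0$ and equal to one for $|\omega|\le\epsilon_0/2$. Define real Schwartz functions $\kappa_1,\dots,\kappa_6$ by

$$
(\hat\kappa_i)_{i\le6}=\zeta\,(\hat H^t)^{-1}\hat R^t .
$$

Every Schwartz seminorm of $\kappa_i$ is $O(|t|)$, by the second decay estimate.

Fix $M>3$. Choose a density $g_0$ on $\mathbb R^2$ that is bounded above and below by positive multiples of $(1+|\xi|)^{-M}$ and whose Fourier transform is supported in $|\omega|\le\epsilon_0/2$. One choice is the normalized convolution of $(1+|\xi|)^{-M}$ with $|f|^2$, where $f\ne0$ is a Schwartz function with spectrum in $|\omega|\le\epsilon_0/4$. Put $r_i=g_0*\kappa_i$. Then

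$$
\sum_ir_i*H_i^t=g_0*R^t, \tag{7}
$$

and the derivatives of $r_i$ of order at most two are bounded by $C|t|g_0$.

Write $u=-B\xi+we$, normalize Lebesgue measure as $du=d\xi\,dw$, and set

$$
g(u)=g_0(\xi)\gamma(w),\qquad
g_t(u)=g(u)+\sum_{i=1}^6\frac{\partial^2}{\partial u_{k_i}\partial u_{\ell_i}}\{r_i(\xi)\gamma_i(w)\}.
$$

We have $|g_t-g|\le C|t|g$ and $\int g_t=1$, so $g_t$ is a probability density for small $t$. Integration by parts and (7) give

$$
\int\Psi_t(Bx+u)(g_t-g)(u)\,du=(g_0*R^t)(x)=\int(\Psi_0-\Psi_t)(Bx+u)g(u)\,du .
$$

This is (5). Since $M$ is arbitrary, any finite number of moments can be arranged. ∎

## Appendix D. Proof of the Asymptotic Properties

### Proof of Proposition 1

By Lemma 1, $F_y$ and its derivatives decay exponentially. Integration by parts gives $M_y=\mathcal DW*F_y$ and

$$
M_y*\pi_{y'}=W*F_y*F_{y'},
$$

which proves (i).

For (ii), the definition of $W$ shows that $\mathcal DW$ is a constant multiple of $(\prod_{k,j}\Delta_{kj})\varphi$, where

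$$
\Delta_{kj}f(h)=f(h+\mathrm i\pi e_{kj})-f(h-\mathrm i\pi e_{kj}).
$$

Split the convolution $(\mathcal DW*\pi_y)(h)=\int\mathcal DW(h-z)\pi_y(z)\,dz$ according to the category $o_k$ that maximizes $z_{kj}$, for each $k$. Each region is a cone

$$
z=-\sum_k\sum_{j\ne o_k}r_{kj}e_{kj},\qquad r\in[0,\infty)^D .
$$

On this cone, with $r_{k,o_k}=0$ and positive weights $w_{y'}$ depending on $\psi$,

$$
\pi_y=\frac{w_y\exp(-\sum_kr_{k,y_k})}{\sum_{y'}w_{y'}\exp(-\sum_kr_{k,y'_k})}.
$$

This function has period $2\pi\mathrm i$ in each $r_{kj}$. Let

$$
\Omega=[0,\infty)\ \cup\ \big([0,\infty)+2\pi\mathrm i\big)\ \cup\ \{r:\mathrm{Re}\,r\ge R,\ 0\le\mathrm{Im}\,r\le2\pi\}.
$$

On $\Omega^D$, the terms of the denominator that involve only coordinates with real part below $R$ are positive, and they include $w_o$. The other terms total $O(e^{-R})$. For large $R$, the function $\pi_y$ is therefore bounded on $\Omega^D$ and holomorphic near it, locally uniformly in $\psi$.

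Consider one variable $r_{kj}$. By periodicity, the operator $\Delta_{kj}$ turns the integral over $[0,\infty)$ into the difference of two integrals of the same function, over $[0,\infty)+2\pi\mathrm i$ and over $[0,\infty)$. By Cauchy's theorem and the Gaussian decay of $\varphi$, this difference equals, up to sign, the integral over the compact path

$$
0\to R\to R+2\pi\mathrm i\to2\pi\mathrm i,
$$

which lies in $\Omega$. Apply this to each of the $D$ variables in turn. The remaining $K$ operators $\Delta_{k,o_k}$ only shift the argument of $\varphi$ by bounded amounts.

Thus $\mathcal DW*\pi_y$ is an integral of $\varphi(h+\zeta)$ over $\zeta$ in a fixed compact subset of $\mathbb C^D$, against a finite complex measure that depends smoothly on $\psi$. Since $M_y=\mathcal D(\mathcal DW*\pi_y)$, part (ii) follows. The same representation shows that $M_y$ is entire in $h$, with the same bounds when $\mathrm{Im}\,h$ is bounded. ∎

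### Proof of Theorem 3

Unprimed parameters are the true ones. The last two blocks of $m$ identify $(\mu,\Sigma)$ and have an invertible derivative in these parameters. When $(\mu,\Sigma)$ is correct, the mean of (3) at $(B',\psi')$ is

$$
T_y(c;B',\psi')=\int\big\{P_y(x)M_{\mathbf 1}(c-B'x;\psi')-P_{\mathbf 1}(x)M_y(c-B'x;\psi')\big\}dx .
$$

At the true parameters it equals

$$
|\det B|^{-1}E\{(\pi_y*M_{\mathbf 1}-\pi_{\mathbf 1}*M_y)(c+U)\}=0,
$$

by Proposition 1(i). We show that $T$ has no other zero and that its derivative at the truth is injective. Both $T$ and its parameter derivatives are analytic in $c$, so vanishing on the unit ball implies vanishing on $\mathbb R^D$.

**Step 1: removing $G$.** Put $H=B'B^{-1}$ and $S=H^{-T}$. The Fourier transform of $\mathcal D\{T_y(H\,\cdot\,;B',\psi')\}$ is

$$
|\det B'|^{-1}\,E(e^{-\mathrm is^TU})\;\widehat{\mathcal DW}(Ss)\;
\big\{\hat F_y(s;\psi)\hat F_{\mathbf 1}(Ss;\psi')-\hat F_{\mathbf 1}(s;\psi)\hat F_y(Ss;\psi')\big\}. \tag{8}
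$$

The characteristic function is nonzero near the origin. Also,

$$
\hat W(s)=\hat\varphi(s)\prod_{k,j}\frac{2\sinh(\pi s^Te_{kj})}{s^Te_{kj}}>0,
$$

so $\widehat{\mathcal DW}$ vanishes only on finitely many hyperplanes. If $T=0$, the expression in braces in (8) therefore vanishes near $s=0$. That expression is identically zero at the truth. Hence, if a directional derivative of $T$ vanishes at the truth, so does the same derivative of the expression in braces.

We record two facts. First,

$$
\hat F_y(s)=(-1)^D\prod_k(-\mathrm is^Te_{k,y_k})\;\hat d_y(s). \tag{9}
$$

Second, fix $(k,j)$ and $(\ell,r)$ with $k<\ell$ and $j,r\ge2$. Let $y^{ab}$ be the four combinations in which outcome $k$ is 1 or $j$, outcome $\ell$ is 1 or $r$, and all other outcomes are 1. Integrating $d_{y^{ab}}$ over any other coordinate $h_{mi}$ removes the factor $-\partial_{mi}$ and sets $h_{mi}=-\infty$, which deletes that category. Hence, for $s$ supported on the two chosen coordinates,

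$$
\hat d_{y^{ab}}(s)=\hat d^\tau_{ab}(s_{kj},s_{\ell r}),\qquad\tau=\psi_{k\ell,jr}. \tag{10}
$$

In particular, the analytic function $\hat F_{\mathbf 1}$ is not identically zero. So $T=0$ implies

$$
\frac{\hat F_y(s;\psi)}{\hat F_{\mathbf 1}(s;\psi)}=\frac{\hat F_y(Ss;\psi')}{\hat F_{\mathbf 1}(Ss;\psi')} \tag{11}
$$

on a dense open subset of a neighborhood of zero. A vanishing directional derivative of $T$ implies that the same derivative of the right side of (11) is zero there.

**Step 2: the slopes up to a scalar.** We first show that $\mathcal DA\not\equiv0$. The function $Z$ is a polynomial in the variables $e^{h_{kj}}$, has constant term one, and has degree one in the variables of each outcome. A nontrivial factorization would split the outcomes into two independent groups, contrary to (C3). So $Z$ is irreducible.

Each $\partial_{kj}Z$ is a nonzero polynomial with no constant term and of degree at most that of $Z$. It is therefore not divisible by $Z$. Now $Z^{D+K}\mathcal DA$ equals a nonzero constant times $\prod_{k,j}\partial_{kj}Z$, plus a polynomial multiple of $Z$. Hence it is nonzero.

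For $j\ge2$ we have $\sum_{y:y_k=j}\pi_y=\partial_{kj}A$, and so

$$
\sum_{y:\,y_k=j}\hat F_y(s)=-\mathrm is_{kj}\,\widehat{\mathcal DA}(s).
$$

Sum (11) over these sets of $y$, and collect the sums into a vector indexed by $(k,j)$. For generic small $s$, the left side is a nonzero multiple of $s$, and the right side is a multiple of $Ss$. Thus $Ss$ is parallel to $s$ on an open set, which forces $S=\lambda I$.

For a path $(S_t,\psi_t)$ through the truth along which $T$ has derivative zero, the same argument shows that $\dot Ss$ is parallel to $s$. Hence $\dot S=\dot\lambda I$. To first order we may then take $S_t=\lambda_tI$.

**Step 3: the scalar and the associations.** When $S=\lambda I$, the polynomial factors in (9) cancel between the two sides of (11). By (10), the hypothesis of the last part of Lemma 2 holds for every entry $\tau$ of $\psi$, with $\lambda_1=\lambda_2=\lambda$. So $\psi'=\psi$. Some entry is nonzero by (C3), so $\lambda=1$ and $B'=B$.

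Along a path with zero derivative, the same reduction shows that $\lambda_t\rho_{\tau_t}(\lambda_ts)$ has derivative zero at $t=0$, for every entry $\tau_t$ of $\psi_t$. By Lemma 2, the derivative of $\lambda_t\tau_t$ is then zero. For a nonzero entry, so is the derivative of $(\lambda_t\tau_t)^2\Lambda(\tau_t)$. Since $\Lambda'\ne0$, that entry has $\dot\tau=0$, and hence $\dot\lambda=0$. Consequently $\dot\tau=0$ for every entry, and $\dot B=0$.

We have shown that $\theta_0$ is the only zero of $E\,m(Y,X;\theta)$ in $\Theta$ and that $\Gamma$ is injective.

**Step 4: the limit distribution.** On $\Theta$, the singular values of $B$ and the eigenvalues of $\Sigma$ are bounded away from zero. By Proposition 1(ii), for sufficiently small $\nu$ the functions (3) and their first two derivatives in $\theta$ are bounded, uniformly in $(Y,X,c,\theta)$. The other blocks of $m$ have all moments.

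Let $\bar m_n$ denote the sample mean of $m$. The uniform law of large numbers holds in norm for $\bar m_n$ and its derivative, so $\hat\theta\to\theta_0$ in probability. With probability tending to one, $\hat\theta$ satisfies the first-order condition $\{\nabla\bar m_n(\hat\theta)\}^*\bar m_n(\hat\theta)=0$. Moreover,

$$
\nabla\bar m_n(\hat\theta)=\Gamma+o_p(1),\qquad
\bar m_n(\hat\theta)=\bar m_n(\theta_0)+\{\Gamma+o_p(1)\}(\hat\theta-\theta_0),
$$

and $\|\bar m_n(\theta_0)\|=O_p(n^{-1/2})$. Since $\Gamma^*\Gamma$ is invertible,

$$
\sqrt n(\hat\theta-\theta_0)=-(\Gamma^*\Gamma)^{-1}\frac1{\sqrt n}\sum_{i=1}^n\Gamma^*m(Y_i,X_i;\theta_0)+o_p(1).
$$

The multivariate central limit theorem completes the proof. ∎
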